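# Opening the eigengap of spectral ordering with feature selection: sharp logarithmic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The stability of spectral ordering is governed by the eigengaps around the second eigenvalue $\lambda$ of the normalized Laplacian. Experiments have shown that removing features can enlarge the gap below $\lambda$. We determine how large a gap feature selection can guarantee, with no statistical model and no initial gap. Suppose that the degrees of the $n$ objects are held fixed. Then every data set has a subset of features with eigengap $\Omega(\lambda/\log n)$. If no single feature is too heavy, removing an $\varepsilon$ fraction of the features gives a gap $\Omega(\varepsilon\lambda/\log n)$ and changes the Laplacian by at most $\varepsilon\lambda$. A randomized backward elimination finds the subset with $O(\log n)$ eigenvector computations. When the degrees are recomputed, an analogous bound holds for connected data with light features under a heterogeneity condition, which cannot be dropped. In both settings the order $\varepsilon/\log n$ is optimal among selections that change the Laplacian this little, even for binary data with consecutive ones. For fixed degrees we also show that a small reweighting of arbitrary features opens several eigengaps at once.

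**Keywords** Spectral ordering · Feature selection · Eigengap · Laplacian · Condition number · Seriation

## 1 Introduction

This paper asks how far an ordering of observations can be stabilized by choosing the features from which it is computed. By stability we mean that a small perturbation of the resulting Laplacian moves the ordering vector only a little.

Spectral ordering [2,6] arranges objects by the entries of the second eigenvector of a Laplacian. In paleontology the objects are fossil sites, the features are genera, and the arrangement estimates a chronology [7]. If the second and third eigenvalues nearly coincide, a slight revision of the data can produce a different chronology, and the power method converges slowly.

Mavroeidis and Bingham [12] proposed two remedies with separate roles. Supervision by an expert ordering was to enlarge the eigengaps, and feature selection was to reduce the noise. Their data-independent bound on the gap $\lambda_2-\lambda_3$ is positive only when the expert receives more than two thirds of the weight. In their experiments, however, removing features enlarged this gap even without supervision. They left the theory of this effect open [12, Sect. 8.6].

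It is not obvious that a general guarantee exists. The second eigenvalue may have multiplicity close to the number $n$ of objects, and spreading $n$ eigenvalues evenly over a window of width $\varepsilon$ leaves gaps of order $\varepsilon/n$. Nor can we simply add a multiple of $vv^{\mathrm T}$ for an eigenvector $v$, since we may only remove terms that are present in the data.

We show that the true cost of the dimension is a single logarithm. With $\lambda$ denoting the second eigenvalue, the results are as follows:

– With fixed degrees, every data set has a subset of features with eigengap $\Omega(\lambda/\log n)$. If each feature contributes at most a small multiple of $\varepsilon\lambda/\log n$ to the centered Laplacian, removing an $\varepsilon$ fraction brings the condition number down to $O(\log n/(\varepsilon\lambda))$.

– With recomputed degrees, as in [12], connected data with sufficiently light features admit a gap $\Omega(\varepsilon h^2\lambda(1-\lambda)/\log n)$ for every $\varepsilon\le h$. Here $h\in[0,1]$ is an explicit measure of the heterogeneity of the features. The new ordering vector solves the original relaxed problem within a factor $1+\varepsilon$.

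– On a family of binary data sets with consecutive ones, every selection that stays equally close to the original Laplacian has gap $O(\varepsilon/\log n)$.

– With fixed degrees and arbitrary features, weights in $[1-\varepsilon,1]$ open a relative gap $\Omega(\varepsilon/(k\log n))$ below the $k$th nontrivial positive eigenvalue. This is the gap needed in spectral clustering.

## 2 Spectral ordering

Let $X$ be a nonnegative $m\times n$ matrix with $n\ge3$ and no zero row or column. Its rows $x_1,\dots,x_m\in\mathbb R^n$ are the features. For $S\subseteq[m]$ put

$$W_S=\sum_{i\in S}x_ix_i^{\mathrm T},\qquad D_S=\operatorname{diag}(W_S\mathbf 1),\qquad L_S=D_S^{-1/2}W_SD_S^{-1/2},$$

where $L_S$ is defined when the degrees are positive. We omit the subscript when $S=[m]$. Eigenvalues are listed in decreasing order, and $\|\cdot\|$ is the Euclidean or spectral norm.

The matrix $L$ is positive semidefinite. Its largest eigenvalue is 1, with unit eigenvector $v_0$ proportional to $D^{1/2}\mathbf 1$. We write $\lambda=\lambda_2(L)$ and assume $\lambda>0$. The relaxed ordering problem is to minimize

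$$\mathcal R(f)=\frac{f^{\mathrm T}(D-W)f}{\min_{t}\,(f-t\mathbf 1)^{\mathrm T}D(f-t\mathbf 1)}$$

over nonconstant $f$. The minimum is $1-\lambda$. It is attained by the *ordering vector* $D^{-1/2}v$, where $v\perp v_0$ is an eigenvector for $\lambda$. As in [12], the condition number of $v$ is

$$\kappa(L)=1/\min\{\lambda_1(L)-\lambda_2(L),\ \lambda_2(L)-\lambda_3(L)\}.$$

A *$q$-sample* of a set contains each element independently with probability $q$. For numbers $a_i$ we write $a(S)=\sum_{i\in S}a_i$, and for matrices or quadratic forms $M_i$ we write $M_S=\sum_{i\in S}M_i$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Algorithms are stated in exact arithmetic.

## 3 Two ways of removing a feature

### 3.1 Fixed degrees

Let $y_i=(\mathrm{Id}-v_0v_0^{\mathrm T})D^{-1/2}x_i$ be the normalized and centered features, and put $A_S=\sum_{i\in S}y_iy_i^{\mathrm T}$. Then $L=v_0v_0^{\mathrm T}+A$ and $\|A\|=\lambda$. If we normalize first and select afterwards, we obtain

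$$\hat L_S=v_0v_0^{\mathrm T}+A_S .$$

This is the normalized Laplacian of a positive semidefinite similarity matrix with the original degrees, whose entries may be negative. Its second and third eigenvalues are $\lambda_1(A_S)$ and $\lambda_2(A_S)$. Our results for this setting hold for arbitrary vectors $y_i$, so they also apply to principal component analysis.

### 3.2 Recomputed degrees

If we select first and normalize afterwards, we obtain $L_S$. We study it through the analysis of variance that underlies correspondence analysis [8]. Put $s_i=\langle x_i,\mathbf 1\rangle$ and $\nu_i=s_i^2$. Scaling $X$ does not change $L_S$, so we may assume $\sum_i\nu_i=1$.

For $f\in\mathbb R^n$, let $\bar f_i=\langle x_i,f\rangle/s_i$ be the mean position of feature $i$, and let $\bar f=\sum_i\nu_i\bar f_i$. Define

$$E_i(f)=s_i\sum_jx_{ij}(f_j-\bar f_i)^2,\qquad C_i(f)=\nu_i(\bar f_i-\bar f)^2,\qquad V_S(f)=\min_t\sum_{i\in S}\nu_i(\bar f_i-t)^2 .$$

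These are quadratic forms on $\mathcal H=\mathbb R^n/\operatorname{span}(\mathbf 1)$. The form $E_S(f)=f^{\mathrm T}(D_S-W_S)f$ is the variance within the features, and $V_S$ is the variance between them. We have $V_S\le C_S$, with equality for $S=[m]$, and $\mathcal R=E/(E+C)$.

**Lemma 3.1** *Suppose that $E_S$ is positive definite on $\mathcal H$. Then $L_S$ is defined, and the eigenvalues of $V_S$ relative to $E_S$ are*

$$\rho_k(S)=\frac{\lambda_k(L_S)}{1-\lambda_k(L_S)},\qquad k=2,\dots,n .$$

*Moreover, if $\sum_{i\in S}\nu_i\bar f_i=0$ and $R\subsetneq S$, then*

$$V_{S\setminus R}(f)\ge V_S(f)-\frac{\nu(S)}{\nu(S\setminus R)}\sum_{i\in R}\nu_i\bar f_i^{\,2}.\tag{1}$$

*Proof* Positive definiteness means that the graph of $W_S$ is connected, so the degrees are positive. The hyperplane $\sum_{i\in S}\nu_i\bar f_i=\mathbf 1^{\mathrm T}D_Sf=0$ is a complement of the constants, and on it $V_S(f)=f^{\mathrm T}W_Sf$. Multiplying the nontrivial orthonormal eigenvectors of $L_S$ by $D_S^{-1/2}$ gives a basis of this hyperplane. In this basis $V_S$ and $E_S$ are diagonal, with entries $\lambda_k(L_S)$ and $1-\lambda_k(L_S)$.

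For $f$ in the hyperplane we also have

$$V_{S\setminus R}(f)=V_S(f)-\sum_{i\in R}\nu_i\bar f_i^{\,2}-\frac{\big(\sum_{i\in R}\nu_i\bar f_i\big)^2}{\nu(S\setminus R)},$$

and (1) follows from the Cauchy–Schwarz inequality. □

Suppose that the data are connected, that is, $\lambda<1$, and put $\rho=\lambda/(1-\lambda)$. Then $C\le\rho E$. We call the features *$\delta$-light* if $E_i\le\delta E$ and $C_i\le\delta\rho E$ for all $i$.

Fix an ordering vector $f^*$, scaled so that $E(f^*)=1$. The numbers $a_i=E_i(f^*)$ and $b_i=C_i(f^*)/\rho$ are the shares of feature $i$ in the two variances, and each family sums to 1. The *heterogeneity* is

$$h=\tfrac12\sum_i|a_i-b_i|\in[0,1].$$

A genus spread over the whole sequence of sites contributes mainly to $a$, while one confined to an end contributes mainly to $b$. If $\lambda$ is a multiple eigenvalue, any choice of $f^*$ is allowed.

## 4 Elements of linear algebra

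Besides the Weyl and Cauchy interlacing inequalities [19], we use two published results.

**Theorem 4.1** (Davis–Kahan, in the form given in [21]) *Let $M,M'$ be symmetric with leading unit eigenvectors $v,v'$, and let $\lambda_1(M)>\lambda_2(M)$. Then $\sin\angle(v,v')\le2\|M-M'\|/(\lambda_1(M)-\lambda_2(M))$.*

**Theorem 4.2** (Matrix Bernstein inequality [20, Theorem 7.7.1]) *Let $Y_i$ be independent centered symmetric random matrices with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq\Sigma\ne0$. For $t\ge\|\Sigma\|^{1/2}+b/3$,*

$$\Pr\Big\{\lambda_1\Big(\sum_iY_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(\frac{-t^2/2}{\|\Sigma\|+bt/3}\Big).$$

We need the second result in the following form.

**Lemma 4.3** *There is an absolute constant $c_0>0$ with the following property. Let $M=\sum_iM_i$ be a sum of positive semidefinite matrices with $\|M\|\le a$ and $\operatorname{tr}M\le ra$, where $a>0$ and $r\ge1$. Let $q,\eta\in(0,1]$, and suppose that $\|M_i\|\le c_0\eta^2qa/\ln(2r)$ for all $i$. Then a $q$-sample $P$ satisfies $\|M_P-qM\|\le\eta qa$ with probability at least $0.99$.*

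*Proof* Let $b=c_0\eta^2qa/\ln(2r)$, and let $u$ be a leading unit eigenvector of $M$. Apply Theorem 4.2, once for each sign, with

$$Y_i=\pm(1_{i\in P}-q)M_i,\qquad \Sigma=qb\,\big(M+(a-\|M\|)uu^{\mathrm T}\big),\qquad t=\eta qa .$$

Here $\|\Sigma\|=qba$ and $\operatorname{tr}\Sigma\le2r\|\Sigma\|$. For small $c_0$ the condition on $t$ holds, and the failure probability is at most $16r(2r)^{-3/(8c_0)}\le0.01$. □

## 5 Proposed feature selection framework

The framework compares two estimates of how far the leading nontrivial eigenvalue falls. We choose a pool of features whose removal is known to lower this eigenvalue. We then remove most of the pool in a logarithmic number of rounds.

Each round deletes only features that are almost orthogonal to a probe vector in the span of the two leading nontrivial eigenvectors. The Rayleigh quotient of the probe hardly changes, so the eigenvalue falls by little more than the current gap. The gaps along the way must therefore account for a large part of the total fall.

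### 5.1 Backward elimination with credits

We describe the procedure abstractly, so that it covers both settings of Sect. 3. Let $I$ be a finite pool, and let $F\ge G$ be real functions on its subsets. In the applications they are two consecutive eigenvalues. Suppose that we have numbers $0<\Delta\le B\le T$, $p\in(0,1/e]$ and $\ell_i>0$, with $\ell(I)\le T$, such that the following conditions hold.

**(E1)** For each $S\subseteq I$ there are vectors $z_i=z_i(S)\in\mathbb R^2$, $i\in S$, with $\|z_i\|^2\le\ell_i$ and $\sum_{i\in S}\|z_i\|^2\le B$, such that

$$F(S\setminus R)\ge G(S)-\sum_{i\in R}\langle z_i,\theta\rangle^2\qquad\text{for all }R\subseteq S\text{ and all unit }\theta\in\mathbb R^2 .$$

**(E2)** With probability at least $3/4$, a $p$-sample $J$ of $I$ satisfies $F(S)\le F(I)-\Delta$ for all $S\subseteq J$.

Set

$$K=\ln\frac1p,\qquad U=\frac{\Delta}{64K},\qquad Q=\Big\lceil\log_2\frac{2T}U\Big\rceil,\qquad \alpha=1-p^{1/Q}\le\frac KQ .$$

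The algorithm starts with $S=I$ and gives feature $i$ the *credit* $u_i=U\ell_i/T$. One round consists of three steps:

1. Draw $\theta$ uniformly from the unit circle. Mark each $i\in S$ with $\langle z_i(S),\theta\rangle^2\le u_i$.
2. Delete each marked feature from $S$ independently with probability $\alpha$. Halve the credits of the marked features that remain.
3. If now $u(S)\le U$, double all credits.

The algorithm stops after the $2Q$th doubling. It returns the visited set with the largest value of $F-G$.

### 5.2 Theoretical analysis of the framework

The analysis is organized as follows:

– Theorem 5.1 bounds the number of rounds and the gap found by the elimination.

– Theorem 5.2 treats fixed degrees. Its corollaries concern resampling and diagonal perturbations.

– Theorem 5.5 treats recomputed degrees.

We begin with the abstract guarantee.

**Theorem 5.1** *Assume (E1) and (E2), and put $t_0=1300\,Q\sqrt{KB/\Delta}$. With probability at least $1/2$, the algorithm stops within $t_0$ rounds and returns a set $S$ with*

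$$F(S)-G(S)\ge\frac{\Delta}{2t_0}.$$

*Proof* Let $S_t$ be the set at the start of round $t$. Let $\mu_t$ be the total credit of the features marked in that round, before halving. Step 2 lowers the total credit by at least $\mu_t/2$. The initial total is at most $U$, and each of the $2Q-1$ doublings before the last one adds at most $U$. Hence, on every run,

$$\sum_t\mu_t\le4QU.\tag{2}$$

*The number of rounds.* A round that starts with $u(S)\le U$ ends with a doubling, so there are at most $2Q$ such rounds.

Consider a round that starts with $u(S)>U$, and put $s=\sqrt{U/(2B)}\le1$. The features with $u_i<s^2\|z_i\|^2$ hold credit at most $U/2$. Every other feature is marked with probability at least $\frac2\pi\arcsin s\ge\frac{2s}\pi$. Given the past, the expectation of $\mu_t$ is therefore at least $Us/\pi\ge\frac U5\sqrt{U/B}$. By (2), the expected number of these rounds is at most $20Q\sqrt{B/U}=160Q\sqrt{KB/\Delta}$.

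The expected total number of rounds is thus at most $162Q\sqrt{KB/\Delta}$. The algorithm stops almost surely, and by Markov's inequality it stops within $t_0$ rounds with probability at least $7/8$.

*The total fall of $F$.* We claim that $u_i\le2\ell_i$ at all times. This holds initially. A feature with $u_i\ge\ell_i$ is always marked, so $u_i\le\ell_i$ after Step 2, and the claim follows.

A feature that survives to the end after being marked $k$ times has credit $2^{2Q-k}U\ell_i/T\le2\ell_i$. Hence $k\ge Q$.

Draw in advance an independent sequence of deletion coins for each feature, and use its $j$th coin when it is marked for the $j$th time. The features whose first $Q$ coins all say "keep" form a $p$-sample of $I$, and this sample contains the final set. By (E2), with probability at least $3/4$ the value of $F$ falls by at least $\Delta$ during the run.

*The losses of the probes.* Let $\xi_t$ be the sum of $\langle z_i,\theta\rangle^2$ over the features deleted in round $t$. Given the past and $\theta$, its expectation is at most $\alpha\mu_t$. By (2),

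$$\mathbb E\sum_t\xi_t\le4\alpha QU\le4KU=\Delta/16 .$$

So $\sum_t\xi_t\le\Delta/2$ with probability at least $7/8$.

All three events occur with probability at least $1/2$. By (E1),

$$F(S_t)-F(S_{t+1})\le F(S_t)-G(S_t)+\xi_t .$$

Summing over the rounds gives $\sum_t\big(F(S_t)-G(S_t)\big)\ge\Delta/2$, and this sum has at most $t_0$ terms. □

We now apply the elimination with fixed degrees. The dimension enters only through the effective rank $r$, which is at most $n$.

**Theorem 5.2** (Fixed degrees) *There is an absolute constant $c\in(0,1)$ with the following property. Let $y_1,\dots,y_m\in\mathbb R^n$, $n\ge2$, and let $A=\sum_iy_iy_i^{\mathrm T}$, $\lambda=\|A\|>0$ and $r=\operatorname{tr}A/\lambda$.*

*(a) Let $0<\varepsilon\le1$, and suppose that $\|y_i\|^2\le c\varepsilon\lambda/\ln(2r)$ for all $i$. Then there is a set $S$ with $|S|\ge(1-\varepsilon)m$, $\|A-A_S\|\le\varepsilon\lambda$, $\lambda_1(A_S)\le(1-c\varepsilon)\lambda$ and*

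$$\lambda_1(A_S)-\lambda_2(A_S)\ge\frac{c\,\varepsilon\lambda}{\ln(2r)} .$$

*(b) With no assumption on the norms, there is a set $S$ with $\lambda_1(A_S)-\lambda_2(A_S)\ge c\lambda/\ln(2r)$.*

*In both cases such a set is found with probability at least $1/3$ in $O(\ln(2r))$ rounds, each of which computes two leading eigenvectors.*

*Proof* (a) Zero vectors may be kept and ignored. Put $q=\varepsilon/20$. Assign each index independently to $P_0$, $I$ or $N$, with probabilities $q$, $q$ and $1-2q$. For small $c$, Lemma 4.3 and Markov's inequality show that, with probability at least $0.78$,

$$\|A_{P_0}-qA\|\le\frac{q\lambda}8,\quad\|A_I-qA\|\le\frac{q\lambda}8,\quad|P_0\cup I|\le20qm,\quad\operatorname{tr}A_I\le10qr\lambda .$$

Fix such an outcome. We discard $P_0$, keep $N$, and use $I$ as the pool. For $S\subseteq I$, let $F(S)$ and $G(S)$ be the two largest eigenvalues of $A_{N\cup S}$, with orthonormal eigenvectors $v_1,v_2$.

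Take $z_i=(\langle y_i,v_1\rangle,\langle y_i,v_2\rangle)$. The Rayleigh quotient of $\theta_1v_1+\theta_2v_2$ gives the inequality in (E1). Since $\|A_I\|\le9q\lambda/8$, we may use $\ell_i=\|y_i\|^2$, $B=3q\lambda$ and $T=10qr\lambda$.

By Weyl's inequality,

$$|F(I)-(1-q)\lambda|\le q\lambda/8,\qquad F(\emptyset)\le(1-2q)\lambda+q\lambda/4 .$$

Thus $F(I)-F(\emptyset)\ge5q\lambda/8$. Apply Lemma 4.3 to $A_I$ with norm bound $2q\lambda$, trace ratio $5r$, $\eta=1$ and sampling rate $p=1/32$. A $p$-sample $J$ of $I$ then has $\|A_J\|\le q\lambda/8$ with probability at least $0.99$. For $S\subseteq J$ we have $F(S)\le F(\emptyset)+\|A_J\|$, so (E2) holds with $\Delta=q\lambda/2$.

Now $K$ and $B/\Delta$ are constants and $T/\Delta=20r$, so $t_0=O(\ln(2r))$. Theorem 5.1 gives the asserted gap for the union of $N$ and the returned set. The removed features lie in $P_0\cup I$, so there are at most $\varepsilon m$ of them and they contribute a matrix of norm at most $9q\lambda/4\le\varepsilon\lambda$. The leading eigenvalue is at most $F(I)\le(1-7q/8)\lambda$. The success probability is at least $0.39$.

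(b) If some $\|y_i\|^2>c\lambda/\ln(2r)$, take $S=\{i\}$. Otherwise apply (a) with $\varepsilon=1$. □

Part (a) controls both eigengaps of $\hat L_S$, and gives

$$\kappa(\hat L_S)=O\Big(\frac{\ln(2r)}{\varepsilon\lambda}\Big)$$

even when $\kappa(L)=\infty$. The power method on $A_S$ converges with ratio $1-\Omega(\varepsilon/\ln(2r))$. The new eigenvector $v$ remains nearly optimal for the full data, since $v^{\mathrm T}Av\ge\lambda_1(A_S)\ge(1-\varepsilon)\lambda$. All conclusions can be checked, so an unsuccessful run can be repeated.

Part (b) can be stated for Gram matrices. Every nonzero real positive semidefinite matrix of norm $\lambda$ and effective rank $r$ has a principal submatrix with leading eigengap $\Omega(\lambda/\ln(2r))$. Here the second eigenvalue of a $1\times1$ matrix is read as 0.

For features of comparable norm, the hypothesis of (a) asks that $m$ be at least a constant times $r\ln(2r)/\varepsilon$. It cannot be weakened by more than a factor $O(\ln(2r))$. Indeed, take $k\le1/(2\varepsilon)$ copies of each of $n\ge4$ orthonormal vectors, so that $\|y_i\|^2=\lambda/k$. Removing at most $\varepsilon m$ features leaves two directions untouched, and the gap stays zero.

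With somewhat lighter features, the selected data are also stable under resampling of the features.

**Corollary 5.3** *There is an absolute constant $c'>0$ with the following property. In the setting of Theorem 5.2, let $\varepsilon,\zeta\in(0,1]$, and suppose that $\|y_i\|^2\le c'\zeta^2\varepsilon^2\lambda/\ln^3(2r)$ for all $i$. Let $S$ be as in part (a), and let $P$ be a $\frac12$-sample of $S$. With probability at least $0.99$, the sine of the angle between the leading eigenvectors of $A_P$ and $A_S$ is at most $\zeta$.*

*Proof* Apply Lemma 4.3 to $A_S$ with $a=\lambda$, $q=\frac12$ and $\eta=c\zeta\varepsilon/(2\ln(2r))$. It gives $\|2A_P-A_S\|\le\eta\lambda$. Now use Theorem 4.1. □

The elimination makes no use of the structure of the part of the matrix that is kept. This has a consequence for arbitrary symmetric matrices.

**Corollary 5.4** *Let $H$ be a real symmetric $n\times n$ matrix, $n\ge2$, and let $\varepsilon>0$. There is a diagonal matrix $\Lambda$ with entries in $[0,\varepsilon]$ such that $\lambda_1(H+\Lambda)-\lambda_2(H+\Lambda)=\Omega(\varepsilon/\ln n)$.*

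*Proof* Let the pool consist of $k$ copies of each vector $\sqrt{\varepsilon/k}\,e_j$, and let $F(S),G(S)$ be the two largest eigenvalues of $H+A_S$. As above, (E1) holds with $B=2\varepsilon$ and $T=n\varepsilon$. We have $F(I)=F(\emptyset)+\varepsilon$. For large $k$, Lemma 4.3 gives (E2) with $p=1/4$ and $\Delta=\varepsilon/2$. Apply Theorem 5.1. □

Recomputing the degrees introduces a real obstruction. Consider a star, in which every feature is the indicator of one common object and one leaf, repeated any number of times. Suppose that $S$ meets $k\ge3$ leaves, and discard the isolated objects. The eigenvalues of $L_S$ are then $1$, $0$, and $\frac12$ with multiplicity $k-1$. No such selection opens a gap, however light the features are. A direct computation gives $h=0$ for the star. The next theorem shows that positive heterogeneity suffices.

**Theorem 5.5** (Recomputed degrees) *There is an absolute constant $c>0$ with the following property. Let $0<\lambda<1$ and $0<\varepsilon\le h$, and let the features be $\delta$-light with $\delta\le c\varepsilon h^2/\ln n$. Then there is a set $S$ with $|S|\ge(1-\varepsilon)m$ such that*

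$$\lambda_2(L_S)-\lambda_3(L_S)\ge\frac{c\,\varepsilon h^2\lambda(1-\lambda)}{\ln n},\qquad\lambda_1(L_S)-\lambda_2(L_S)\ge\frac{1-\lambda}2,$$

*and*

$$D_S-W_S\succeq(1-\varepsilon)(D-W),\qquad1-\lambda_2(L_S)\le(1+\varepsilon)(1-\lambda).\tag{3}$$

*The ordering vector $g$ of $L_S$ satisfies $\mathcal R(g)\le(1+\varepsilon)\min\mathcal R$. Such a set is found with probability at least $1/3$ in $O(h^{-1}\ln n)$ rounds.*

*Proof* Give $\mathcal H$ the inner product defined by $E$, and regard quadratic forms as operators on it. Then $E$ is the identity and $\|C\|=\rho$.

*The pool.* Put $q=\varepsilon/1000$ and $\eta=h/32$. Draw a $q$-sample $P$ of $[m]$, and set

$$N=[m]\setminus P,\qquad P_0=\{i\in P:a_i>b_i\},\qquad I=P\setminus P_0 .$$

For small $c$, the following bounds hold together with probability at least $0.87$:

$$\|E_P-qE\|\le\eta q,\qquad\|C_P-qC\|\le\eta q\rho,$$

$$|P|\le20qm,\qquad\nu(P)\le20q,\qquad a(P_0)-b(P_0)\ge\tfrac34qh .$$

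The first two follow from Lemma 4.3 with $r=n$, and the next two from Markov's inequality. The last follows from Chebyshev's inequality, since $a(P_0)-b(P_0)$ has mean $qh$ and variance at most $q\delta h$. Fix such an outcome.

Every $S'\supseteq N$ satisfies $E_{S'}\ge(1-q-\eta q)E\ge(1-2q)E$, so Lemma 3.1 applies to it. Whenever the remaining set contains $N$, the ratio of masses in (1) is at most $1/(1-20q)\le1+40q\le2$. For $S\subseteq I$ define

$$F(S)=\rho_2(N\cup S),\qquad G(S)=\rho_3(N\cup S).$$

*Condition (E1).* Write $S'=N\cup S$. Take $E_{S'}$-orthonormal eigenvectors $f^1,f^2$ for $F(S)$ and $G(S)$, shifted so that $\sum_{i\in S'}\nu_i\bar f^j_i=0$. Put $z_i=\sqrt{2\nu_i}\,(\bar f^1_i,\bar f^2_i)$. For $f=\theta_1f^1+\theta_2f^2$ and $R\subseteq S$ we have $0<E_{S'\setminus R}(f)\le1$. By (1),

$$F(S\setminus R)\ge V_{S'\setminus R}(f)\ge G(S)-\sum_{i\in R}\langle z_i,\theta\rangle^2 .$$

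To bound the $z_i$, let $f$ be $f^1$ or $f^2$, so that $E(f)\le2$. Since $\sum_{i\in S'}\nu_i(\bar f_i-\bar f)=-\nu(S')\bar f$, the Cauchy–Schwarz inequality gives $(\bar f)^2\le C(f)/\nu(S')\le4\rho$. Hence $\nu_i(\bar f_i)^2\le2C_i(f)+8\rho\nu_i$. It follows that

$$\|z_i\|^2\le\ell_i:=16\|C_i\|+32\rho\nu_i,\qquad\sum_{i\in S}\|z_i\|^2\le16\|C_I\|+32\rho\,\nu(I).$$

We have $\|C_I\|\le2q\rho$ and $\sum_{i\in I}\|C_i\|\le\operatorname{tr}C_I\le2nq\rho$. So we may take $B=700q\rho$ and $T=nB$.

*Condition (E2).* We test $F(I)=\rho_2([m]\setminus P_0)$ on $f^*$. By (1),

$$F(I)\ge\rho\,\frac{1-(1+40q)\,b(P_0)}{1-a(P_0)} .$$

The denominator lies in $(0,1]$. Since $b(P_0)\le b(P)\le2q$ and $q\le h/1000$, the numerator exceeds the denominator by at least $\frac34qh-80q^2\ge\frac12qh$. Thus $F(I)\ge\rho+\frac12qh\rho$.

In the other direction, $V_{N\cup S}\le C_N+C_S$ gives, for every $S\subseteq I$,

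$$F(S)\le\frac{(1-q+\eta q)\rho+\|C_S\|}{1-q-\eta q}\le\rho+\frac{qh\rho}8+2\|C_S\| .\tag{4}$$

Apply Lemma 4.3 to $C_I$ with norm bound $2q\rho$, trace ratio $n$, accuracy 1 and sampling rate $p=h/64$. A $p$-sample $J$ of $I$ has $\|C_J\|\le qh\rho/16$ with probability at least $0.99$. By (4), condition (E2) holds with $\Delta=qh\rho/4$.

*The eigengaps.* Here $K=\ln(64/h)$, $B/\Delta=2800/h$ and $Q=O(K\ln n)$. Since $K^{3/2}=O(h^{-1/2})$, we get $t_0=O(h^{-1}\ln n)$. From now on, let $S$ be the union of $N$ and the set given by Theorem 5.1. Then $|S|\ge(1-\varepsilon)m$ and

$$\rho_2(S)-\rho_3(S)=\Omega(\varepsilon h^2\rho/\ln n).$$

By (4), $\rho_2(S)\le2\rho$. Therefore $1-\lambda_2(L_S)=1/(1+\rho_2(S))\ge(1-\lambda)/2$, and

$$\lambda_2(L_S)-\lambda_3(L_S)=\frac{\rho_2(S)-\rho_3(S)}{(1+\rho_2(S))(1+\rho_3(S))}\ge\frac{\rho_2(S)-\rho_3(S)}{4(1+\rho)^2}.$$

As $\rho/(1+\rho)^2=\lambda(1-\lambda)$, both gap bounds follow.

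*Closeness to the full data.* We have $E_S\ge(1-2q)E$. Applying (1) to $f^*$ gives $\rho_2(S)\ge\rho(1-2b(P))\ge(1-4q)\rho$. These two bounds imply (3). Finally,

$$C(g)\ge V_S(g)=\rho_2(S)E_S(g)\ge(1-6q)\rho E(g),$$

so $\mathcal R(g)\le(1-\lambda)/(1-6q)\le(1+\varepsilon)(1-\lambda)$. The success probability is at least $0.87/2$. □

The loss in the ordering objective is multiplicative. The guarantee therefore remains meaningful when $\lambda$ is close to 1, as it is for long sequences of sites.

### 5.3 Worst case scenario

We now show that the logarithm cannot be removed. Let $n=2^d$ with $d\ge2$. For $0\le k\le d$, divide $[n]$ into consecutive *dyadic intervals* of length $2^k$. Let $\chi_J$ be the indicator of an interval $J$, normalized to unit length, and let $\Pi_k=\sum_{|J|=2^k}\chi_J\chi_J^{\mathrm T}$. The following lemma says that a matrix built from many weak scales cannot have a well isolated leading eigenvalue, unless that eigenvalue comes from its diagonal part.

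**Lemma 5.6** *Let $\Lambda$ be diagonal with entries at most $s$, let $\Theta$ be diagonal with $\|\Theta\|\le2$, and let $\beta>0$. Suppose that*

$$M=\Lambda+\Theta\Big(\sum_{|J|\ge2}c_J\chi_J\chi_J^{\mathrm T}\Big)\Theta,\qquad0\le c_J\le\beta,$$

*where the sum is over dyadic intervals. Then $\lambda_1(M)\le\max\{s,\lambda_3(M)\}+144\beta$.*

*Proof* Let $v$ be a unit eigenvector for $\mu=\lambda_1(M)$. The *mass* of a set $J$ is $\sum_{j\in J}v_j^2$. Call a dyadic interval *heavy* if its mass is at least $1/3$. The minimal heavy intervals are disjoint, so all heavy intervals are covered by three nested chains.

Along one chain, the Gram matrix of the vectors $\chi_J$ has entries $2^{-|k-l|/2}$, so its row sums are less than 6. Let $M'$ be obtained from $M$ by omitting the heavy intervals from the sum. Then $M'\preceq M$ and $\|M-M'\|\le3\cdot6\cdot4\beta=72\beta$. In particular,

$$\|M'v-\mu v\|\le72\beta .\tag{5}$$

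If a singleton $\{j\}$ is heavy, so is every interval containing it. Then $(M'v)_j=\Lambda_{jj}v_j$, and (5) gives $\mu\le s+72\sqrt3\,\beta$.

Otherwise the maximal intervals that are not heavy partition $[n]$, and $M'$ is block diagonal for this partition. By (5), the blocks whose largest eigenvalue is below $\mu-144\beta$ have total mass at most $1/4$. Each block has mass less than $1/3$, so there are at least three other blocks. Hence $\lambda_3(M)\ge\lambda_3(M')\ge\mu-144\beta$. □

**Theorem 5.7** *Let $n=2^d$ with $d\ge500$, and let $\varepsilon\in(0,1/8]$ be rational. There is a binary data set with $\lambda=1/2$ and $h=1$ in which every feature is an interval. It satisfies the hypotheses of Theorems 5.2(a) and 5.5, and it has the following properties.*

*(a) If $\|A-A_S\|\le\varepsilon\lambda$, then $\lambda_1(A_S)-\lambda_2(A_S)\le600\varepsilon/\log_2n$. For $\varepsilon=1/8$ this bound holds for every $S$.*

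*(b) If $S$ satisfies (3), then $\lambda_2(L_S)-\lambda_3(L_S)\le600\varepsilon/\log_2n$.*

*Proof* Put

$$\beta_0=\tfrac12-4\varepsilon,\qquad\beta_1=\dots=\beta_{d-1}=\beta=\frac{4\varepsilon}{d-1},\qquad\beta_d=\tfrac12 .$$

Note that $144\beta\le600\varepsilon/d\le1.2\,\varepsilon$. Include the indicator of each dyadic interval of length $2^k$ exactly $\sigma\beta_k2^{-k}$ times, where $\sigma$ is chosen to make these numbers integers. Then $D=\sigma\,\mathrm{Id}$ and $L=\sum_k\beta_k\Pi_k$.

It follows that $\lambda=1/2$, and that $f^*$ is proportional to the step function equal to $\pm1$ on the two halves of $[n]$. The shares $a_i$ vanish except on the copies of the full interval, and there the $b_i$ vanish. Thus $h=1$. For large $\sigma$ the features are as light as we wish.

For every $S$ we can write $W_S/\sigma=\sum_Jc_J\chi_J\chi_J^{\mathrm T}$, where $0\le c_J\le\beta_k$ for $|J|=2^k$.

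(a) Let $M$ be this sum without the term $J=[n]$. Then $A_S$ is the compression of $M$ to $\mathbf 1^\perp$, and interlacing gives

$$\lambda_1(M)\ge\lambda_1(A_S)\ge\lambda_2(A_S)\ge\lambda_3(M).$$

Lemma 5.6 applies with $\Theta=\mathrm{Id}$ and $s=\beta_0$. If $\|A-A_S\|\le\varepsilon/2$, then $\lambda_1(M)\ge\frac12-\frac\varepsilon2>s+144\beta$. Therefore $\lambda_1(M)-\lambda_3(M)\le144\beta$. If $\varepsilon=1/8$, then $s=0\le\lambda_3(M)$, and the same bound holds for every $S$.

(b) Testing the first inequality of (3) on $f^*$ gives $c_{[n]}\ge(1-\varepsilon)/2\ge1/4$. The $j$th diagonal entry of $D_S/\sigma$ is $\sum_{J\ni j}c_J$, so $\Theta=(D_S/\sigma)^{-1/2}$ has norm at most 2. Put

$$M=L_S-c_{[n]}\Theta\chi_{[n]}\chi_{[n]}^{\mathrm T}\Theta .$$

This matrix has the form required in Lemma 5.6. Its diagonal part comes from the singletons, and has entries at most

$$s=\frac{\beta_0}{\beta_0+(1-\varepsilon)/2}=\frac{1-8\varepsilon}{2-9\varepsilon}\le\frac12-\frac{7\varepsilon}4 .$$

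Interlacing for a rank-one update gives $\lambda_1(M)\ge\lambda_2(L_S)\ge\lambda_3(L_S)\ge\lambda_3(M)$. By (3), $\lambda_2(L_S)\ge\frac12-\frac\varepsilon2>s+144\beta$. The lemma now gives $\lambda_1(M)-\lambda_3(M)\le144\beta$. □

Both parts of Theorem 5.2 are therefore sharp up to constants, and so is the dependence on $\varepsilon$ and $n$ in Theorem 5.5. Corollary 5.4 is sharp as well. For $H=\frac{2\varepsilon}d\sum_{k=1}^d\Pi_k$ and $d\ge500$ we have $\lambda_1(H+\Lambda)\ge2\varepsilon$, and Lemma 5.6 with $s=\varepsilon$ bounds the gap by $288\varepsilon/d$.

### 5.4 Several eigengaps at once

Spectral clustering uses several eigenvectors and needs a gap further down the spectrum. With fixed degrees, this can be arranged for arbitrary features if we allow weights. Write $A_w=\sum_iw_iy_iy_i^{\mathrm T}$. We work in the span of the features and denote its dimension by $n$.

**Theorem 5.8** *Let $y_1,\dots,y_m$ be nonzero vectors spanning $\mathbb R^n$, and let $0<\varepsilon\le1/2$. Let $\omega_1,\dots,\omega_{n-1}\ge0$ satisfy $\sum_kk\omega_k\le1$. Then there are weights $w_i\in[1-\varepsilon,1]$ such that*

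$$\ln\frac{\lambda_k(A_w)}{\lambda_{k+1}(A_w)}\ge\frac{\varepsilon\,\omega_k}{24\ln(3n)}\qquad\text{for all }k<n .$$

*Proof* Put $\tau_i=y_i^{\mathrm T}A^{-1}y_i>0$, so that $\sum_i\tau_i=n$. Let $q=\ln(3n)/\varepsilon$, and consider the cube

$$\mathcal T=\big[-q^{-1}\ln n,\ q^{-1}\ln3\big]^m,$$

whose side is $\varepsilon$. Write $A(t)=\sum_ie^{t_i}y_iy_i^{\mathrm T}$.

For an $n\times k$ matrix $Z$ with orthonormal columns, let $\varphi_Z(t)=\ln\det(Z^{\mathrm T}A(t)Z)$. By the Cauchy–Binet formula, $\varphi_Z$ is the logarithm of a nonnegative combination of exponentials of linear functions, so it is convex. By interlacing, $\varphi_Z(t)\le\sum_{j\le k}\ln\lambda_j(A(t))$. Its partial derivatives

$$\partial_i\varphi_Z(t)=e^{t_i}y_i^{\mathrm T}Z(Z^{\mathrm T}A(t)Z)^{-1}Z^{\mathrm T}y_i$$

are nonnegative and sum to $k$. On $\mathcal T$ they satisfy $\partial_i\varphi_Z(t)\le e^{t_i}y_i^{\mathrm T}A(t)^{-1}y_i\le e^\varepsilon\tau_i\le2\tau_i$.

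Let $t$ maximize over $\mathcal T$ the continuous function

$$\Psi(t)=\sum_k\omega_k\sum_{j\le k}\ln\lambda_j(A(t))+\sum_i\tau_i\Big(\frac{t_i}n-\frac{e^{qt_i}}q\Big).$$

Let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $A(t)$. Fix $k$ with $\omega_k>0$, and put $\gamma=\ln(\lambda_k/\lambda_{k+1})$.

For a unit vector $\theta\in\mathbb R^2$, let $g=\theta_1v_k/\sqrt{\lambda_k}+\theta_2v_{k+1}/\sqrt{\lambda_{k+1}}$. Define

$$Z_k=(v_1,\dots,v_{k-1},g/\|g\|),\qquad Z_j=(v_1,\dots,v_j)\quad(j\ne k),\qquad\varphi=\sum_j\omega_j\varphi_{Z_j}.$$

The function $\varphi$ is everywhere at most the first sum in $\Psi$, and at $t$ it falls short of that sum by at most $\omega_k\gamma$. Put

$$\psi_i(\theta)=\partial_i\varphi(t)+\tau_i/n\in[\tau_i/n,\,3\tau_i],\qquad u_i=\tau_ie^{qt_i}.$$

The point $t'$ with $t_i'=q^{-1}\ln(\psi_i/\tau_i)$ lies in $\mathcal T$. Using $\Psi(t')\le\Psi(t)$ and the convexity of $\varphi$, we obtain

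$$q\,\omega_k\gamma\ge\sum_i\Big(\psi_i\ln\frac{\psi_i}{u_i}-\psi_i+u_i\Big)\ge\sum_i\big(\sqrt{\psi_i(\theta)}-\sqrt{u_i}\big)^2 .\tag{6}$$

The last step uses $\ln x\ge1-1/x$ with $x=\sqrt{\psi_i/u_i}$.

The matrix $Z_k^{\mathrm T}A(t)Z_k$ is diagonal and $g^{\mathrm T}A(t)g=1$. Hence $\psi_i(\theta)=c_i+\langle z_i,\theta\rangle^2$, where $c_i>0$ does not depend on $\theta$ and

$$z_i=\sqrt{\omega_ke^{t_i}}\,\Big(\frac{\langle y_i,v_k\rangle}{\sqrt{\lambda_k}},\ \frac{\langle y_i,v_{k+1}\rangle}{\sqrt{\lambda_{k+1}}}\Big).$$

We have $\sum_i\langle z_i,\theta\rangle^2=\omega_k$, $\sum_i\|z_i\|^2=2\omega_k$ and $\sum_i\psi_i(\theta)\le2$. Consequently $\sum_i(c_i+\|z_i\|^2)\le3$.

Now let $\theta$ be uniform on the circle. Then $\operatorname{Var}\psi_i=\|z_i\|^4/8$. Squaring is Lipschitz on the range of $\sqrt{\psi_i}$ with constant $2\sqrt{c_i+\|z_i\|^2}$, and $u_i$ does not depend on $\theta$. Averaging (6) and applying the Cauchy–Schwarz inequality therefore gives

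$$q\,\omega_k\gamma\ge\sum_i\operatorname{Var}\sqrt{\psi_i}\ge\sum_i\frac{\|z_i\|^4}{32(c_i+\|z_i\|^2)}\ge\frac{(2\omega_k)^2}{96}.$$

Thus $\gamma\ge\omega_k/(24q)$. The weights $w_i=\exp(t_i-q^{-1}\ln3)$ lie in $[e^{-\varepsilon},1]\subseteq[1-\varepsilon,1]$ and give the same eigenvalue ratios as $A(t)$. □

Taking a single nonzero value $\omega_k=1/k$ opens a relative gap $\Omega(\varepsilon/(k\ln n))$ below the $k$th eigenvalue. Taking $\omega_1=\dots=\omega_k=1/k^2$ opens each of the first $k$ relative gaps to $\Omega(\varepsilon/(k^2\ln n))$. This theorem is an existence statement, and we do not claim that its dependence on $k$ is optimal.

## 6 Related work

The question studied here comes from the experiments of Mavroeidis and Bingham [12], whose selection rule builds on [14]. Mavroeidis and Marchiori [13] select features for the stability of the continuous relaxation of $k$-means by means of sparse PCA. Meilă et al. [15] and Hu et al. [9] use the eigengap as an objective when learning similarities or searching for stable clusterings. These works formulate and optimize stability criteria. To our knowledge, they give no worst-case bound on the gap that selection can achieve.

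Eigenvalues can also be separated by perturbation. Estimates of Minami type [1,16] show that random perturbations separate the whole spectrum by amounts that are polynomially small in $n$. Zhu and Nie [22] obtain such a separation deterministically for tridiagonal matrices. A polynomial loss is unavoidable when all gaps are required. Corollary 5.4 shows that for the leading gap the loss is exactly logarithmic, provided that the perturbation may depend on the matrix. The proof of Theorem 5.8 shares with [22] the classical observation that a variational function of the leading eigenvalues has a corner where two eigenvalues meet.

Subset selection theorems, such as restricted invertibility [3] and the solution of the Kadison–Singer problem [11], bound the extreme eigenvalues of a selected part of a matrix. Theorem 5.2(b) is a statement of the same kind about the difference of two eigenvalues.

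Our results are conceptually related to sublinear expanders. Every graph contains a subgraph of comparable average degree that expands up to logarithmic factors [10], and logarithmic losses are necessary [17]. Those arguments pass to one side of a sparse cut. General vectors offer no such cuts, and the random probe takes their place here.

Three ingredients of the elimination have familiar ancestors. Comparing a squared projection with a threshold is the selection rule of penalized sparse PCA [5]. The use of randomness to make an optimum unique recalls the isolation lemma [18]. The doubling and halving of credits is a form of iterative reweighting [4].

## 7 Discussion

We have shown that feature selection can enlarge the eigengaps of spectral ordering without supervision. For light features and fixed degrees, a relative change of size $\varepsilon$ guarantees a relative gap of order $\varepsilon/\log n$, and in the worst case it gives no more. With recomputed degrees, the same dependence on $\varepsilon$ and $n$ holds for connected data with light, heterogeneous features. In both cases the new ordering vector remains nearly optimal for the relaxed problem on the full data.

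These results give a theoretical basis for the effect observed in [12], but they use a different selection rule. We do not show that the bootstrap rule of [12] always enlarges the gap. Our stability statements concern the eigenvector once the features have been selected. When the full data support several orderings equally well, different runs may stabilize different ones. The constants have not been optimized, and we report no experiments.

Three questions remain open. The first is whether the logarithm can be removed from the hypothesis of Theorem 5.2(a). The second is the correct dependence on $h$ in Theorem 5.5, and the third is the correct dependence on $k$ in Theorem 5.8.

## References

1. Aizenman M, Peled R, Schenker J, Shamis M, Sodin S (2017) Matrix regularizing effects of Gaussian perturbations. Commun Contemp Math 19(3):1750028
2. Atkins JE, Boman EG, Hendrickson B (1998) A spectral algorithm for seriation and the consecutive ones problem. SIAM J Comput 28(1):297–310
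3. Bourgain J, Tzafriri L (1987) Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J Math 57(2):137–224
4. Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. J ACM 42(2):488–499
5. d'Aspremont A, Bach F, El Ghaoui L (2008) Optimal solutions for sparse principal component analysis. J Mach Learn Res 9:1269–1294
6. Ding CHQ, He X (2004) Linearized cluster assignment via spectral ordering. In: Proceedings of the 21st international conference on machine learning (ICML), pp 233–240
7. Fortelius M, Gionis A, Jernvall J, Mannila H (2006) Spectral ordering and biochronology of European fossil mammals. Paleobiology 32(2):206–214
8. Hill MO (1974) Correspondence analysis: a neglected multivariate method. Appl Stat 23(3):340–354
9. Hu J, Qian Q, Pei J, Jin R, Zhu S (2015) Finding multiple stable clusterings. In: Proceedings of the IEEE international conference on data mining (ICDM)
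10. Komlós J, Szemerédi E (1996) Topological cliques in graphs II. Combin Probab Comput 5(1):79–90
11. Marcus AW, Spielman DA, Srivastava N (2015) Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann Math 182(1):327–350
12. Mavroeidis D, Bingham E (2010) Enhancing the stability and efficiency of spectral ordering with partial supervision and feature selection. Knowl Inf Syst 23:243–265
13. Mavroeidis D, Marchiori E (2014) Feature selection for k-means clustering stability: theoretical analysis and an algorithm. Data Min Knowl Discov 28:918–960
14. Mavroeidis D, Vazirgiannis M (2007) Stability based sparse LSI/PCA: incorporating feature selection in LSI and PCA. In: Proceedings of the 18th European conference on machine learning (ECML), pp 226–237
15. Meilă M, Shortreed S, Xu L (2005) Regularized spectral learning. In: Proceedings of the 10th international workshop on artificial intelligence and statistics (AISTATS), pp 230–237
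16. Minami N (1996) Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. Commun Math Phys 177(3):709–725
17. Moshkovitz G, Shapira A (2018) Decomposing a graph into expanding subgraphs. Random Struct Algorithms 52(1):158–178
18. Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7(1):105–113
19. Stewart GW, Sun J-G (1990) Matrix perturbation theory. Academic Press, London
20. Tropp JA (2015) An introduction to matrix concentration inequalities. Found Trends Mach Learn 8(1–2):1–230
21. Yu Y, Wang T, Samworth RJ (2015) A useful variant of the Davis–Kahan theorem for statisticians. Biometrika 102(2):315–323
22. Zhu W, Nie P (2026) A deterministic algorithm for eigenvalue separation in tridiagonal matrices. arXiv:2611.21055
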